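# Optimal Energy Decay Factors in Deep Convolutional Feature Extraction Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The depth that a convolutional feature extractor needs is governed by how fast the energy of its feature maps decays across layers. For scattering networks with Weyl-Heisenberg filters or wavelets, the modulus non-linearity, and no pooling, Wiatowski, Grohs, and Bölcskei, 2017, proved decay of order $\mathcal O(b^{-n})$ on the Sobolev space $H^s(\mathbb R)$ with $b=a^{\min\{1,2s\}}$, where $a$ is essentially the inverse relative filter bandwidth. The techniques developed since then do not reach beyond $b$ of order $a^2$. This paper determines the order, for large $a$, of the best decay factor $b$ that is valid for all these filters. For Weyl-Heisenberg filters it is $a^3$, and no smoothness of the input is needed. For wavelets it is $a^{2s}$ if $0<s<3/2$, and $a^3/\log a$ if $s\ge 3/2$. The energy bounds have explicit constants and are matched by constructions of filters and signals. We also show that no fixed filter shape achieves more than order $a^4$. Finally, we find, up to an absolute constant, the largest Weyl-Heisenberg bandwidth for which every network of given depth captures a prescribed fraction of the energy of every input.

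## 1. INTRODUCTION

A scattering network [1] extracts features by alternating convolutions with the modulus non-linearity. An implementation has to stop after finitely many layers, and it loses the energy $W_n(f)$ that is still contained in the feature maps at that point. Narrower filters make this energy decay faster, but more of them are needed to cover a given frequency band. Trading depth against width therefore requires knowing how the decay of $W_n(f)$ depends on the filter bandwidth.

Exponential decay was established by Waldspurger [2] for wavelets and Sobolev inputs, and by Czaja and Li [3] for filters of uniformly bounded bandwidth and all square-integrable inputs. Explicit decay factors were given in [4]. Our starting point is the result of Wiatowski, Grohs, and Bölcskei [5, Theorem 3.1]. For the Weyl-Heisenberg (WH) and wavelet filters recalled in Section 2, it states that
$$W_n(f)=\mathcal O(a^{-\gamma n}),\qquad \gamma=\min\{1,2s\},\qquad f\in H^s(\mathbb R),\ s>0, \tag{1}$$
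where $a$ grows like the inverse relative bandwidth.

Führ and Getter [6] unified and in part sharpened these results, and showed that for wavelets the decay on $L^2(\mathbb R)$ can be arbitrarily slow. Getter [7] proved polynomial decay for general filters and showed that exponential decay can fail for them. The exponential estimates in [2, 4, 5, 6] compare a feature map with its average against a non-negative kernel. The resulting frequency weight vanishes to at most second order at the origin, which limits the exponent in (1) to $\min\{2,2s\}$. We regard all bounds up to this exponent as known.

*Contributions.* We go beyond the exponent $2$ and determine where the improvement ends. For large $a$, the best factor $b$ such that $W_n(f)=\mathcal O(b^{-n})$ for all filters considered in [5] and all $f\in H^s(\mathbb R)$ has the following order (Theorem 2).

| Filters | Smoothness | Factor in [5] | Optimal order |
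|---|---|---|---|
| WH | $s\ge0$ | $a^{\min\{1,2s\}}$ | $a^3$ |
| wavelets | $0<s<3/2$ | $a^{\min\{1,2s\}}$ | $a^{2s}$ |
| wavelets | $s\ge3/2$ | $a$ | $a^3/\log a$ |

The logarithm is present even for a band-limited Schwartz input. We also prove that no fixed filter shape does better than order $a^4$, and we derive a sharp bandwidth rule for WH networks of fixed depth.

The number $3/2$ is the classical smoothness threshold for the map $u\mapsto|u|$, due to Bourdaud and Meyer [8] and Oswald [9]; see also [10, 11]. Our energy bounds rest on a quantitative endpoint form of this fact. Most of the work goes into the converse, where corners of the feature maps must be reproduced in every layer and along sufficiently many paths. Two earlier constructions are related to ours. Getter [7] iterates moduli of periodic functions, with a filter bank designed for that purpose. Getter and Trapasso [12] analyze the effect of a simple zero of the wavelet on second-layer coefficients.

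## 2. SCATTERING NETWORKS AND THEIR FILTERS

We write $\widehat f(\omega)=\int f(x)e^{-2\pi i\omega x}\,dx$, denote the inverse transform by $\check f$, and set $\|f\|_{H^s}^2=\int(1+\omega^2)^s|\widehat f(\omega)|^2d\omega$. The letters $c,C$ stand for positive absolute constants that may change from line to line.

Let $\Lambda=\mathbb Z\setminus\{0\}$, and let $\Psi=\{\chi\}\cup\{g_\lambda\}_{\lambda\in\Lambda}\subseteq L^1(\mathbb R)\cap L^2(\mathbb R)$ satisfy
$$|\widehat\chi|^2+\sum_{\lambda\in\Lambda}|\widehat{g_\lambda}|^2=1,\qquad \widehat{g_{-\lambda}}(\omega)=\widehat{g_\lambda}(-\omega). \tag{2}$$
Put $U[\lambda]f=|f*g_\lambda|$. A path $q=(\lambda_1,\dots,\lambda_n)$ has the feature map $U[q]f=U[\lambda_n]\cdots U[\lambda_1]f$, and the empty path has the feature map $f$. The energy in layer $n$ is
$$W_n(f)=\sum_{q\in\Lambda^n}\|U[q]f\|_2^2 .$$
We consider the two filter families of [5].

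i) *WH filters.* Here $R>0$, $\delta\ge R/2$, and $\widehat{g_k}(\omega)=\widehat g(\omega-Rk-\delta)$ for $k\ge1$. The function $\widehat g$ is real-valued and even, with support $[-R,R]$. We set $a=\frac12+\frac\delta R$ and $G(t)=\widehat g(Rt)$.

ii) *Wavelets.* Here $r>1$ and $\widehat{g_j}(\omega)=\widehat\psi(r^{-j}\omega)$ for $j\ge1$. The function $\widehat\psi$ is real-valued, with support $[r^{-1},r]$. We set $a=\frac{r^2+1}{r^2-1}$, $\delta=1$, and $G(t)=\widehat\psi(r^t)$.

In both cases all $\widehat{g_\lambda}$ vanish on $[-\delta,\delta]$. We call $G$ the *profile* of the filters. It is continuous and has support $[-1,1]$. Since $\widehat\chi$ vanishes at infinity, (2) implies
$$G(t)^2+G(t-1)^2=1,\qquad 0\le t\le1. \tag{3}$$

To construct filters, we use an *angle function*. This is a Lipschitz function $\vartheta:[0,1]\to\mathbb R$ with $\vartheta(0)=0$ and $\vartheta(1)=\pi/2$ that takes values in $\frac\pi2\mathbb Z$ at finitely many points only. It defines the profile
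$$G_\vartheta(t)=\cos\vartheta(t),\qquad G_\vartheta(t-1)=\sin\vartheta(t),\qquad 0\le t\le 1 .$$
In the WH case we also require $\vartheta(1-t)=\pi/2-\vartheta(t)$, which makes $G_\vartheta$ even. Then (2) holds if $\widehat\chi=1$ on $[-\delta,\delta]$ and, outside this interval, $\widehat\chi(\omega)=G_\vartheta((|\omega|-\delta)/R)$ or $\widehat\chi(\omega)=G_\vartheta(\log_r|\omega|)$, respectively. These filters are integrable because their Fourier transforms are Lipschitz and compactly supported.

## 3. FASTER FEATURE MAP ENERGY DECAY

We measure the high-frequency content of a signal by
$$E_\gamma(f)=\int|\omega|^\gamma|\widehat f(\omega)|^2d\omega .$$
It is standard that
$$E_\gamma(|u|)\le E_\gamma(u),\qquad 0<\gamma\le2. \tag{4}$$
For $\gamma=2$ this follows from $\big||u|'\big|\le|u'|$. For $\gamma<2$ it holds because $E_\gamma(u)$ is a constant multiple of $\iint|u(x)-u(y)|^2|x-y|^{-1-\gamma}dx\,dy$.

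The next lemma covers $2<\gamma<3$. It is a band-limited, complex-valued variant of the results in [8, 9, 10, 11], and we prove it directly in order to obtain explicit constants. Throughout, $\kappa=1+\sqrt2$.

**Lemma 1.** *Let $u\in L^2(\mathbb R)$ with $\operatorname{supp}\widehat u\subseteq[-B,B]$, and let $v=|u|$. Then*
$$\int\frac{\omega^4}{\omega^2+t^2}|\widehat v(\omega)|^2d\omega\le\min\Big\{1,\frac{\kappa B}t\Big\}E_2(u),\qquad t>0, \tag{5}$$
$$E_\gamma(v)\le\frac{(\kappa B)^{\gamma-2}}{3-\gamma}E_2(u),\qquad 2<\gamma<3. \tag{6}$$

*Proof.* Assume $u\neq0$. For $\mu>0$, let $v_\mu=(|u|^2+\mu^2)^{1/2}$ and $z=v_\mu'$. Then $|z|\le|u'|$ and, as in Kato's inequality,
$$z'=\frac{|u'|^2-z^2+\operatorname{Re}(\bar uu'')}{v_\mu}\ge-|u''| .$$
Hence the integrable function $Z=z|z|$ satisfies $Z'\ge-2|u'||u''|$.

For $h>0$ write $D_hz=z(\cdot+h)-z$, and let the subscripts $\pm$ denote positive and negative parts. For real $x\ge y$ we have $(x-y)^2\le2(x|x|-y|y|)$. Since $\int D_hZ=0$, it follows that
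$$\int(D_hz)_+^2\le2\int(D_hZ)_+=2\int(D_hZ)_-\le4h\|u'\|_2\|u''\|_2 .$$
From $z'\ge-|u''|$ we also get $\int(D_hz)_-^2\le h^2\|u''\|_2^2$. As $\mu\to0$, dominated convergence gives $z\to v'$ in $L^2$. Thus
$$\|D_hv'\|_2^2\le4h\|u'\|_2\|u''\|_2+h^2\|u''\|_2^2 .$$
By Plancherel's theorem and $\|u''\|_2\le2\pi B\|u'\|_2$, this yields
$$\int\sin^2(\pi\omega h)\,\omega^2|\widehat v(\omega)|^2d\omega\le(2\pi hB+\pi^2h^2B^2)E_2(u).$$

Average over $h>0$ with the density $2\pi te^{-2\pi th}$. The average of $\sin^2(\pi\omega h)$ is $\frac12\omega^2/(\omega^2+t^2)$, so the left side of (5) is at most $(2B/t+B^2/t^2)E_2(u)$. This proves (5) for $B/t\le1/\kappa=\sqrt2-1$. For the remaining $t$, (5) follows from (4).

To obtain (6), multiply (5) by $(\gamma-2)t^{\gamma-3}$, integrate over $t>0$, and use
$$(\gamma-2)\int_0^\infty\frac{\omega^2t^{\gamma-3}}{\omega^2+t^2}\,dt=\frac{\pi(\gamma-2)/2}{\sin(\pi(\gamma-2)/2)}\,|\omega|^{\gamma-2}\ge|\omega|^{\gamma-2}.\qquad\square$$

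We can now state the energy bounds.

**Theorem 1.** *i) In the WH case, every $f\in L^2(\mathbb R)$ satisfies*
$$W_n(f)\le\big(2\kappa(R/\delta)^3\big)^{n-1}\|f\|_2^2,\qquad n\ge1. \tag{7}$$

*ii) In the wavelet case, let $\alpha=a/(\kappa r^2)$ and*
$$b_\gamma=\begin{cases}a^\gamma,&0<\gamma\le2,\\(3-\gamma)\,a^2\alpha^{\gamma-2},&2<\gamma<3.\end{cases}$$
*For every $f\in H^s(\mathbb R)$ and every $\gamma\in(0,3)$ with $\gamma\le2s$,*
$$W_n(f)\le b_\gamma^{-(n-1)}\|f\|_{H^s}^2,\qquad n\ge1. \tag{8}$$
*In particular, if $s\ge3/2$ and $\alpha>e$, then*
$$W_n(f)\le\Big(\frac{e\kappa r^2\log\alpha}{a^3}\Big)^{n-1}\|f\|_{H^s}^2,\qquad n\ge 1. \tag{9}$$

*Proof.* As in [1, 2, 4, 5], we use that the modulus is unaffected by modulation.

i) Every feature map $v$ in a layer $n\ge1$ has the form $|u|$ with $\operatorname{supp}\widehat u\subseteq[-R,R]$. Applying (5) with $t=\delta$ gives
$$W_1(v)\le\int_{|\omega|\ge\delta}|\widehat v|^2\le\frac2{\delta^2}\cdot\frac{\kappa R}\delta\cdot R^2\|v\|_2^2 .$$
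Summing over the layer yields $W_{n+1}(f)\le2\kappa(R/\delta)^3W_n(f)$. Together with $W_1(f)\le\|f\|_2^2$, this proves (7).

ii) Let $j\ge1$ and, following [5], put $\nu_j=2r^{j+1}/(r^2+1)$. On the support $[r^{j-1},r^{j+1}]$ of $\widehat{g_j}$ we have $|\omega-\nu_j|\le\omega/a$. The function $u=e^{-2\pi i\nu_jx}(f*g_j)$ therefore has its spectrum in $[-B,B]$ with $B=r^{j+1}/a$. Moreover, $\kappa B\le\omega/\alpha$ on the support of $\widehat{g_j}$. Hence (4) or (6) gives
$$E_\gamma(U[j]f)\le b_\gamma^{-1}\int|\omega|^\gamma|\widehat f|^2|\widehat{g_j}|^2d\omega .$$
The same holds for $j\le-1$ by symmetry. By (2), we get $\sum_jE_\gamma(U[j]f)\le b_\gamma^{-1}E_\gamma(f)$.

Since the $\widehat{g_j}$ vanish on $[-1,1]$, we have $W_1(v)\le E_\gamma(v)$ for all $v$. Consequently,
$$W_n(f)\le\sum_{q\in\Lambda^{n-1}}E_\gamma(U[q]f)\le b_\gamma^{-(n-1)}E_\gamma(f),$$
which proves (8). The choice $\gamma=3-1/\log\alpha$ gives (9). $\square$

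For comparison, the argument in ii) with $\gamma=2$, applied to WH filters, gives the decay factor $(1+\delta/R)^2$. The factor in (7) is larger once $\delta\ge7R$. At $\delta=20R$, the factor from [5] is at most $20.5$, the quadratic factor is $441$, and (7) gives more than $1650$.

For wavelets, (8) beats $a^2$ for every $s>1$ as soon as $\alpha>e$. This holds for $r\le2^{1/6}$, that is, from six filters per octave on. For wide filters, such as dyadic wavelets, we claim no gain over the quadratic factor.

## 4. OPTIMALITY OF THE DECAY FACTORS

Define the decay factor of a filter collection by
$$A(\Psi,s)=\sup\{b>0:\ W_n(f)=\mathcal O(b^{-n})\text{ for every }f\in H^s(\mathbb R)\}.$$
Let $A_{\rm WH}(R,\delta,s)$ and $A_{\rm wav}(r,s)$ be its infima over all WH and wavelet filters, respectively, with the given parameters. These are the optimal factors for a statement of the form (1). The following is our main result.

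**Theorem 2.** *There are absolute constants $c,C,a_0>0$ such that, whenever $a\ge a_0$,*
$$\begin{aligned}
c\,a^3&\le A_{\rm WH}(R,\delta,s)\le C\,a^3, &&s\ge0,\\
c\,(3-2s)\,a^{2s}&\le A_{\rm wav}(r,s)\le C\,a^{2s},&&0<s<3/2,\\
c\,\frac{a^3}{\log a}&\le A_{\rm wav}(r,s)\le C\,\frac{a^3}{\log a},&&s\ge3/2 .
\end{aligned}$$

*Proof.* The left inequalities follow from (7), from (8) with $\gamma=2s$, and from (9). The right inequalities follow from Propositions 1 and 2 below and from Theorem 3 in Section 5. $\square$

We first show that decay factors can be tested on trigonometric polynomials $P=\sum_\omega P_\omega e^{2\pi i\omega x}$ with arbitrary real frequencies. Their feature maps are uniformly almost periodic. With $\mathcal M$ denoting the mean value, put
$$\overline W_n(P)=\sum_{q\in\Lambda^n}\mathcal M(|U[q]P|^2),\qquad \|P\|_{(s)}^2=\sum_\omega(1+\omega^2)^s|P_\omega|^2,$$
and let $K_n(s)=\sup\{W_n(f):\|f\|_{H^s}\le1\}$.

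**Lemma 2.** *We have $\overline W_n(P)\le K_n(s)\|P\|_{(s)}^2$. Moreover, $K_n(s)=\mathcal O(b^{-n})$ whenever $0<b<A(\Psi,s)$.*

*Proof.* Take a band-limited Schwartz function $\varphi\ge0$ with $\|\varphi\|_2=1$, and let $\varphi_T=T^{-1/2}\varphi(\cdot/T)$. For bounded $F$,
$$\|(\varphi_TF)*g_\lambda-\varphi_T(F*g_\lambda)\|_2\le\|F\|_\infty\int|g_\lambda(y)|\,\|\varphi_T(\cdot-y)-\varphi_T\|_2\,dy,$$
which tends to $0$ as $T\to\infty$. Since $U[\lambda]$ is non-expansive and $\varphi_T\ge0$, induction gives $\|U[q](\varphi_TP)-\varphi_TU[q]P\|_2\to0$ for every $q$.

For almost periodic $F$ we have $\int\varphi_T^2F\to\mathcal M(F)$, by the Riemann–Lebesgue lemma and uniform approximation. Also $\|\varphi_TP\|_{H^s}\to\|P\|_{(s)}$. Fatou's lemma now yields the first claim.

Next, suppose $f_i\to f$ weakly in $L^2$. Then $U[\lambda]f_i$ is bounded in $L^2$ and converges to $U[\lambda]f$ pointwise, hence weakly. It follows that $W_n(f)\le\liminf_i W_n(f_i)$. In particular, the sets
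$$\{f\in H^s:\ W_n(f)\le mb^{-n}\text{ for all }n\},\qquad m\in\mathbb N,$$
are closed. They cover $H^s$, so by Baire's theorem one of them contains a closed ball, say with center $f_0$ and radius $\mu$. By translation invariance, it contains $f+f_0(\cdot-y)$ for all $y$ and all $\|f\|_{H^s}\le\mu$. These functions converge weakly to $f$ as $y\to\infty$. Therefore $K_n(s)\le m\mu^{-2}b^{-n}$. $\square$

Our first test signals produce the two-tone envelopes
$$F_\rho(x)=|1-\rho e^{2\pi i\nu x}|,\qquad 0<\rho\le1,\quad\nu>0 .$$
Let $d_m(\rho)$ be the modulus of the Fourier coefficient of $F_\rho$ at frequency $m\nu$.

**Lemma 3.** *For $m\ge1$,*
$$d_m(\rho)\ge\frac{\rho^m}{\pi m^2},\qquad e^{-4/m}\rho\le\frac{d_{m+1}(\rho)}{d_m(\rho)}\le\rho .$$

*Proof.* The coefficient equals $\frac1{2\pi i}\oint_{|z|=1}\sqrt{1-\rho z}\sqrt{1-\rho/z}\,z^{m-1}dz$. For $\rho<1$, contracting the contour to the cut $[0,\rho]$ gives
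$$d_m(\rho)=\frac{\rho^m}\pi\int_0^1t^{m-3/2}(1-t)\sqrt{\frac{1-\rho^2t}{1-t}}\,dt .$$
The formula extends to $\rho=1$ by continuity. The square root is at least $1$, and $\int_0^1t^{m-3/2}(1-t)\,dt=(m^2-\frac14)^{-1}$. This proves the first bound.

The quotient $d_{m+1}/(\rho d_m)$ is the mean of $t$ under the normalized integrand, so it is at most $1$. The square root is non-decreasing in $t$. By Chebyshev's integral inequality, the mean is therefore at least its value for $\rho=1$, which is $\frac{m-1/2}{m+3/2}\ge e^{-4/m}$. $\square$

Suppose that $\widehat{g_\lambda}$ is non-zero at $m\nu$ and $(m+1)\nu$ and vanishes at all other multiples of $\nu$. Set $\beta_i=d_{m+i}(\rho)\,|\widehat{g_\lambda}((m+i)\nu)|$ for $i=0,1$. Then $F_\rho*g_\lambda$ consists of two tones with amplitudes $\beta_0,\beta_1$, so
$$U[\lambda]F_\rho\ \text{ is a translate of }\ \max\{\beta_0,\beta_1\}\,F_{\rho'},\qquad\rho'=\min\Big\{\frac{\beta_0}{\beta_1},\frac{\beta_1}{\beta_0}\Big\}. \tag{10}$$
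Furthermore, $F_1=U[\lambda]P$ for
$$P(x)=\frac{e^{2\pi im\nu x}}{\widehat{g_\lambda}(m\nu)}-\frac{e^{2\pi i(m+1)\nu x}}{\widehat{g_\lambda}((m+1)\nu)}. \tag{11}$$

**Proposition 1.** *For all $R>0$ and $\delta\ge R/2$, there are WH filters with*
$$K_n(0)\ge\tfrac14(ca^{-3})^{n-1}\quad(n\ge1),\qquad A(\Psi,s)\le Ca^3\quad(s\ge0).$$

*Proof.* By dilation we may take $R=1$. Let $\nu=5/4$, and let $M$ be the least multiple of $4$ with $M\ge\delta+12$. Then $M\le17a$. Choose $\tau\in(0,\frac14]$ with $\frac58-\delta-\tau\in\frac14\mathbb Z$. The number
$$k(m)=\tfrac54m+\tfrac58-\delta-\tau$$
is a positive integer for $M/4$ of the integers $m\in[M,2M)$. For these $m$ and all $l\in\mathbb Z$,
$$\widehat{g_{k(m)}}(l\nu)=G\big(\tfrac54(l-m)-\tfrac58+\tau\big).$$
This equals $G(\frac58-\tau)$ for $l=m$, equals $G(\frac58+\tau)$ for $l=m+1$, and vanishes otherwise.

Since $e^{4/M}<\sqrt2$, there is a piecewise linear angle function with the WH symmetry such that $\vartheta=\pi/4$ on $[\frac38,\frac58]$ and $\cos\vartheta(\frac58+\tau)=e^{4/M}/\sqrt2$. Take $G=G_\vartheta$. For $\rho\in[e^{-4/M},1]$ and each of the filters $g_{k(m)}$, Lemma 3 gives
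$$\frac{\beta_1}{\beta_0}=e^{4/M}\frac{d_{m+1}(\rho)}{d_m(\rho)}\in[e^{-4/M},e^{4/M}],\qquad \beta_0\ge\frac{e^{-8}}{4\sqrt2\,\pi M^2}.$$
Thus $\rho'$ in (10) again lies in $[e^{-4/M},1]$, and the step can be repeated with any of the $M/4$ filters.

Start from (11), for which $\|P\|_{(0)}^2\le4$. Since $\mathcal M(F_\rho^2)\ge1$, we obtain
$$\overline W_n(P)\ge\Big(\frac M4\cdot\frac c{M^4}\Big)^{n-1}.$$
Both claims now follow from Lemma 2. $\square$

For wavelets and inputs of limited smoothness, we use nested amplitude modulations.

**Proposition 2.** *Consider wavelets with $r\le2$ and $|G|\ge\frac12$ on $[-\frac12,\frac12]$, for instance those with $\vartheta(t)=\pi t/2$. Then $A(\Psi,s)\le64(5a)^{2s}$ for all $s>0$.*

*Proof.* We construct real trigonometric polynomials $P_n$ and paths $q_n\in\Lambda^n$ with the following properties:

i) $U[q_n]P_n=1$;

ii) the moduli of the coefficients of $P_n$ sum to at most $8^n$;

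iii) the spectrum of $P_n$ lies in $[-L_n,L_n]$, where $1\le L_n\le(5a)^n$.

Start with $P_1(x)=2\cos(2\pi rx)$, $q_1=(1)$, and $L_1=r$. Given $P_n$, let $j$ be the least integer for which $I=[r^{j-1/2},r^{j+1/2}]$ has length at least $2L_n$. Then $j\ge1$, and minimality gives
$$L_{n+1}:=r^{j+1/2}\le\frac{2r^2}{r-1}L_n\le5aL_n .$$

Let $\nu$ be the midpoint of $I$. Since $|\widehat{g_j}|\ge\frac12$ on $I$, there is a trigonometric polynomial $Q$ with spectrum in $I$ such that $Q*g_j=e^{2\pi i\nu x}(8^n+P_n)$. The moduli of its coefficients sum to at most $4\cdot8^n$. Put $P_{n+1}=Q+\overline Q$. As $\overline Q*g_j=0$ and $8^n+P_n\ge0$, we have $U[j]P_{n+1}=8^n+P_n$. The filters annihilate constants, so $q_{n+1}=(j,q_n)$ completes the induction.

We now have $\overline W_n(P_n)\ge1$ and $\|P_n\|_{(s)}^2\le2^s\big(64(5a)^{2s}\big)^n$. Lemma 2 gives the claim. $\square$

Theorem 2 concerns the least favorable profile. The next result limits what can be gained by choosing a favorable one.

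**Proposition 3.** *Fix any WH or wavelet profile $G$. For all sufficiently large $a$, depending on $G$, and all $s\ge0$, we have $A(\Psi,s)\le4\pi^2(a+1)^4$. In particular, these networks do not have super-exponential energy decay on $H^s(\mathbb R)$.*

*Proof.* Write $\widehat{g_1}(\omega)=G(y(\omega))$ for $\omega>0$. In the WH case, $y(\omega)=(\omega-\delta)/R-1$, and we take $m=\lfloor\delta/R\rfloor$. In the wavelet case, $y(\omega)=\log_r\omega-1$, and we take $m=\lfloor1/(r-1)\rfloor-1$. In both cases $m\le a$.

For $t\in[0,1]$, define $\nu$ by $y(m\nu)=t-1$. The three gaps between the points $y(l\nu)$, $m-1\le l\le m+2$, are at least $1$. They tend to $1$ uniformly in $t$ as $a\to\infty$. Hence $g_1$ passes at most the harmonics $m$ and $m+1$ of $F_1$, with amplitudes
$$\beta_0=d_m(1)|G(t-1)|,\qquad\beta_1=d_{m+1}(1)|G(t+\Delta(t))| .$$
Here $\Delta\ge0$ is continuous and tends to $0$ uniformly.

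Since $\beta_0=0$ at $t=0$ and $\beta_1=0$ at $t=1$, some $t$ gives $\beta_0=\beta_1$. By (3), the uniform continuity of $G$, and Lemma 3, this common value is at least $1/(2\pi(m+1)^2)$ for large $a$. Now (10) and (11) yield $\overline W_n(P)\ge\beta_0^{2(n-1)}$, and Lemma 2 applies. $\square$

## 5. THE LOGARITHMIC LOSS FOR WAVELETS

It remains to show that the logarithm in (9) is necessary.

**Theorem 3.** *Let $\widehat f\in C_c^\infty(\mathbb R)$ satisfy $\widehat f(\omega)=\omega^{-2}$ on $[1,4]$. For every $r$ sufficiently close to $1$, there are a mother wavelet and a constant $c_r>0$ such that*
$$W_n(f)\ge c_r\Big(\frac{c\log a}{a^3}\Big)^{n-1},\qquad n\ge1 .$$

We construct a class of feature maps, each with a single slightly rounded corner, that is preserved by about $a\log a$ of the filters. Up to factors that cancel along a path, each of these filters passes a fraction of order $a^{-4}$ of the energy.

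Throughout this section $\eta=\log r$ is sufficiently small, so that $a=\coth\eta$ is comparable to $1/\eta$. We use the norm $\|u\|_*=\sup_x(1+x^2)|u(x)|$. It satisfies
$$\|u_1*u_2\|_*\le C\|u_1\|_*\|u_2\|_* . \tag{12}$$
If $\operatorname{supp}\widehat u\subseteq[-2,2]$, then
$$\|(m\widehat u)^\vee\|_*\le C\|m\|_{C^2[-3,3]}\|u\|_* . \tag{13}$$
To see (13), multiply $m$ by a fixed smooth cutoff, integrate by parts twice, and apply (12).

With a mother wavelet $\psi$ we associate the function $p$ given by
$$\widehat p(t)=(1+\eta t)^{-2}\,\widehat\psi(1+\eta t).$$
Up to scaling and modulation, $p$ is the response of $\psi$ to the corner $|x|$. Its Fourier transform is real-valued and supported in $[-2,2]$. We need $p$ to have exactly one real zero. Unwanted zeros are removed by a small rotation of the profile, a device that also appears in [12].

**Lemma 4.** *For every sufficiently small $\eta$, there is a mother wavelet with*
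$$\|p\|_*\le C,\qquad p(0)=0,\qquad|p(x)|\ge\frac{c|x|}{(1+|x|)^3}\quad(x\in\mathbb R). \tag{14}$$

*Proof.* For an angle function $\vartheta$,
$$\check G_\vartheta(x)=\int_0^1\big(\cos\vartheta(t)+e^{-2\pi ix}\sin\vartheta(t)\big)e^{2\pi ixt}dt. \tag{15}$$

*Step 1: A zero at the origin and none near infinity.* Fix an angle function $\vartheta_0\in C^\infty[0,1]$ that equals $\pi/6$ on an open interval $I$ and satisfies
$$\vartheta_0'(0)=1,\qquad\vartheta_0'(1)=0,\qquad\int_0^1(\cos\vartheta_0+\sin\vartheta_0)\,dt=0 .$$
The last condition can be met by letting $\vartheta_0$ spend most of its time at the values $\pi/6$ and $5\pi/4$, where the integrand has opposite signs, and adjusting the proportion. Then $p_0=\check G_{\vartheta_0}$ vanishes at $0$.

The derivative of $G_{\vartheta_0}$ has a single jump, of size $1$, at $t=-1$. Thus $G_{\vartheta_0}''$ is a unit point mass plus an integrable function. By the Riemann–Lebesgue lemma, there is $X$ with $(2\pi x)^2|p_0(x)|\ge\frac34$ for $|x|\ge X$.

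*Step 2: Removing the other zeros.* Let $0<\ell<\frac14\min\{1/X,|I|\}$. Take an odd, non-zero $\beta\in C_c^\infty(-\ell,\ell)$ with $\beta\ge0$ on $(0,\ell)$. For $|x|\le X$,
$$|\check\beta(x)|=2\int_0^\ell\beta(t)|\sin(2\pi xt)|\,dt\ge c|x| .$$
For small $\mu>0$, define $\Theta(t)$ near $\pi/6$ by
$$\cos\Theta(t)+\sin\Theta(t)=\cos\tfrac\pi6+\sin\tfrac\pi6+\mu\beta(t).$$
For $t_1$ in the middle half of $I$, let $\vartheta_1$ equal $\Theta(\cdot-t_1)$ on $(t_1-\ell,t_1+\ell)$ and $\vartheta_0$ elsewhere. By (15),
$$p_1(x):=\check G_{\vartheta_1}(x)=p_0(x)+e^{2\pi it_1x}D(x),$$
where $D$ is entire and independent of $t_1$, and $D(0)=\mu\int\beta=0$. Expanding in $\mu$ gives
$$D(x)=\mu\,\frac{\sqrt3e^{-2\pi ix}-1}{\sqrt3-1}\,\check\beta(x)+\mathcal O(\mu^2|x|),$$
because the remainder vanishes at $0$ and has derivative $\mathcal O(\mu^2)$. The fraction has modulus at least $1$. Two integrations by parts also give $\sup_x x^2|D(x)|=\mathcal O(\mu)$. We can therefore fix $\mu$ so that
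$$D(x)\ne0\ \text{ for }0<|x|\le X,\qquad p_0'(0)+D'(0)\ne0,\qquad(2\pi x)^2|D(x)|\le\tfrac14\ \text{ for all }x .$$

The real-analytic function $|p_0|^2-|D|^2$ is positive for $|x|\ge X$, so it has finitely many real zeros. Every real zero of $p_1$ is among them. At each such $x\ne0$ we have $D(x)\neq0$, so only finitely many values of $t_1$ give $p_1(x)=0$. Fix $t_1$ outside all these values. Then the only real zero of $p_1$ is a simple zero at the origin. Nothing so far depends on $\eta$.

*Step 3: Passing to $\eta>0$.* Take a smooth, non-zero $\tilde\beta\ge0$ supported in an interval on which $\vartheta_1=\pi/6$. Let $\vartheta=\vartheta_1+\tau\tilde\beta$, and let $\psi$ have the profile $G_\vartheta$. A change of variables gives
$$p(0)=\int G_\vartheta(t)e^{-\eta t}dt .$$
The right side is smooth in $(\tau,\eta)$ and vanishes at $(0,0)$. Its $\tau$-derivative there is $\frac{\sqrt3-1}2\int\tilde\beta\ne0$. The implicit function theorem provides $\tau=\mathcal O(\eta)$ with $p(0)=0$.

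As $\eta\to0$, we have $\widehat p\to G_{\vartheta_1}$ uniformly, with supports in $[-2,2]$. Hence $p'\to p_1'$ uniformly, and so $p(x)/x\to p_1(x)/x$ uniformly. This proves the bounds in (14) on any fixed compact set.

The second derivative of $\widehat p$ is a single point mass plus a uniformly bounded function. The weight of the point mass tends to $1$. The function converges almost everywhere, hence in $L^1$, to the absolutely continuous part of $G_{\vartheta_1}''$. By the Riemann–Lebesgue lemma applied to this limit, $\frac12\le(2\pi x)^2|p(x)|\le2$ outside a compact set that is independent of $\eta$. This proves (14). $\square$

Fix this wavelet and write $\psi_\xi(x)=\xi\psi(\xi x)$. The invariant class is
$$\mathcal V=\big\{\,|p+w|\ :\ \widehat w\text{ is real-valued},\ \operatorname{supp}\widehat w\subseteq[-2,2],\ \|w\|_*\le\eta^{3/2}\big\}.$$
Its elements are even and, by (14), have $L^2$-norm at least $c$.

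**Lemma 5.** *Let $v\in\mathcal V$, $\eta^{1/8}\le\sigma\le\eta^{-1/8}$, and $\xi=\sigma/\eta$. Then there are $\tilde v\in\mathcal V$ and $\beta\ge c$ with*
$$|v*\psi_\xi|(x)=\beta\,\eta^2\sigma^{-1}\,\tilde v(\sigma x).$$

*Proof.* Substituting $\omega=\xi+\sigma t=\xi(1+\eta t)$ in the Fourier inversion formula gives
$$(v*\psi_\xi)(x)=\eta^2\sigma^{-1}e^{2\pi i\xi x}(Sv)(\sigma x),\qquad\widehat{Sv}(t)=(\xi+\sigma t)^2\,\widehat v(\xi+\sigma t)\,\widehat p(t).$$
Since $v$ is real and even, $\widehat{Sv}$ is real-valued, and it is supported in $[-2,2]$. It suffices to find a real number $H_0$ with
$$|H_0|\ge c,\qquad\|Sv-H_0p\|_*\le C\eta^{13/8}. \tag{16}$$
Indeed, $13/8>3/2$, so for small $\eta$ we can then take $\tilde v=|Sv/H_0|$ and $\beta=|H_0|$.

*Step 1: Locating the zero.* Write $v=|u|$ with $u=p+w$. The functions $p$ and $w$ are entire. On the complex unit disc they satisfy $|p|\le C$ and $|w|\le C\eta^{3/2}$. By (14), $p(0)=0$ and $|p'(0)|\ge c$. Hence there is an absolute constant $x_0\in(0,\frac13]$ with $|p(z)|\ge c|z|$ for $|z|\le3x_0$.

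By Rouché's theorem, $u$ has exactly one zero in this disc, and its modulus is at most $C\eta^{3/2}$. Since $u(-\bar z)=\overline{u(z)}$, the zero has the form $iy$ with $y$ real. The maximum and minimum modulus principles give $c\le|u(z)/(z-iy)|\le C$ on the disc.

Fix an even smooth cutoff $\zeta$ that equals $1$ on $[-x_0,x_0]$ and is supported in $[-2x_0,2x_0]$. Split $v=v_0+v_1$ with $v_0=\zeta v$. Then
$$v_0(x)=\varrho(x)h(x),\qquad\varrho(x)=\sqrt{x^2+y^2},\qquad h(x)=\zeta(x)\Big|\frac{u(x)}{x-iy}\Big| .$$
The function $h$ is even and smooth, and $h(0)\ge c$. By Cauchy's estimates, its derivatives of each fixed order are bounded by absolute constants.

*Step 2: The part away from the zero.* For $|x|\ge x_0$, (14) gives $|u(x)|\ge c/(1+x^2)$. By (13), $\|u^{(l)}\|_*\le C$ for $l\le4$. Derivatives of order $l$ of the map $z\mapsto|z|$ are $\mathcal O(|z|^{1-l})$, so the chain rule yields $\|v_1^{(4)}\|_*\le C$. Now
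$$\widehat{Sv_1}(t)=(2\pi)^{-4}\xi^{-2}\cdot\widehat{v_1^{(4)}}(\xi+\sigma t)\cdot(1+\eta t)^{-2}\widehat p(t).$$
The middle factor is the Fourier transform of $\sigma^{-1}v_1^{(4)}(x/\sigma)e^{-2\pi i\xi x/\sigma}$. The $\|\cdot\|_*$-norm of this function is at most $C\max\{\sigma,\sigma^{-1}\}$. From (12), (13), and $\xi\ge\eta^{-7/8}$ we conclude that
$$\|Sv_1\|_*\le C\xi^{-2}\eta^{-1/8}\le C\eta^{13/8}. \tag{17}$$

*Step 3: The part near the zero.* Write $v_0=|x|h+\Delta$ with $\Delta=(\varrho-|x|)h$. Split $H(\omega):=\omega^2\widehat{v_0}(\omega)=H_1(\omega)+H_2(\omega)$ accordingly. In the following estimates, $l\in\{0,1,2\}$ and $\omega\in[\xi/2,2\xi]$.

The second derivative of $|x|h$ is a point mass of weight $2h(0)$ at the origin plus $|x|h_1$, where $h_1=h''+2h'/x$. Because $h$ is even, $h_1$ is smooth, with uniform bounds on its derivatives. The second derivative of $x^l|x|h_1$ is thus a measure of bounded mass, and the Fourier transform of $x^l|x|h_1$ is $\mathcal O(\omega^{-2})$. Consequently,
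$$\sigma^l\Big|\frac{d^l}{d\omega^l}\Big(H_1(\omega)+\frac{h(0)}{2\pi^2}\Big)\Big|\le C\sigma^l\xi^{-2}=C\eta^2\sigma^{l-2}\le C\eta^{7/4}. \tag{18}$$

If $y=0$, then $H_2=0$. Otherwise, for $x\neq0$,
$$\varrho-|x|=\frac{y^2}{\varrho+|x|},\qquad|(\varrho-|x|)'|=\frac{\varrho-|x|}\varrho,\qquad(\varrho-|x|)''=\frac{y^2}{\varrho^3}.$$
Hence $|x^l(\varrho-|x|)^{(l)}|\le y^2/\varrho$. The distribution $(x^l\Delta)^{(l)}$ has no singular part at the origin. Leibniz's rule therefore gives
$$|\omega^l\widehat\Delta^{(l)}(\omega)|\le\|(x^l\Delta)^{(l)}\|_1\le C\int_{-1}^1\frac{y^2}{\varrho(x)}\,dx\le C\eta^3\log(1/\eta).$$
Using $H_2=\omega^2\widehat\Delta$, $\sigma=\eta\xi$, and $\xi\le\eta^{-9/8}$, we obtain
$$\sigma^l|H_2^{(l)}(\omega)|\le C\sigma^l\xi^{2-l}\eta^3\log(1/\eta)\le C\eta^{l+3/4}\log(1/\eta). \tag{19}$$

Put $H_0=H(\xi)$, which is real. The case $l=0$ of (18) and (19) shows that $|H_0|\ge c$. The cases $l=1,2$ show that $t\mapsto H(\xi+\sigma t)-H_0$ has $C^2[-3,3]$-norm at most $C\eta^{7/4}\log(1/\eta)$. Since $\widehat{Sv_0}(t)=H(\xi+\sigma t)\widehat p(t)$, (13) gives $\|Sv_0-H_0p\|_*\le C\eta^{13/8}$. Together with (17), this proves (16). $\square$

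*Proof of Theorem 3.* Let $J=\lfloor\log(1/\eta)/(8\eta)\rfloor$, so that $r^J\le\eta^{-1/8}$. For $j,j'\in\{1,\dots,J\}$ and $v\in\mathcal V$, a dilation and Lemma 5 with $\sigma=r^{j'-j}$ give
$$U[j']\big(v(\eta r^j\,\cdot)\big)=\beta\,\eta^2r^{j-j'}\,\tilde v(\eta r^{j'}\cdot),\qquad\beta\ge c,\quad\tilde v\in\mathcal V. \tag{20}$$
By the choice of $f$, the first layer contains $U[1]f=\eta r^{-1}|p(\eta r\,\cdot)|$, and $|p|\in\mathcal V$.

Apply (20) along a path $q=(1,j_2,\dots,j_n)$ with all entries in $\{1,\dots,J\}$. The factors $r^{j-j'}$ telescope to $r^{1-j_n}\ge r^{1-J}$. Hence $\|U[q]f\|_2^2\ge c_r(c\eta^4)^{n-1}$, with $c_r>0$ independent of $n$ and $q$. There are $J^{n-1}$ such paths, and $J\eta^4\ge ca^{-3}\log a$. $\square$

The function $\widehat\psi$ constructed here changes sign, which the assumptions of [5] allow. We do not know whether the logarithm is also necessary under the additional restriction $\widehat\psi\ge0$.

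## 6. BANDWIDTH SELECTION FOR NETWORKS OF FIXED DEPTH

We finally revisit the design problem of [5, Section 4]. Given $N\ge1$ and $\varepsilon\in(0,1)$, the features of layers $0,\dots,N$ should satisfy
$$(1-\varepsilon)\|f\|_2^2\le\sum_{n=0}^N\sum_{q\in\Lambda^n}\|(U[q]f)*\chi\|_2^2\le\|f\|_2^2. \tag{21}$$

**Theorem 4.** *i) In the WH case, (21) holds for every prototype function $g$ and every $f\in L^2(\mathbb R)$ if*
$$R\le(2\kappa)^{-1/3}\,\varepsilon^{1/(3N)}\,\delta .$$
*Conversely, if (21) holds for every $g$ and every $f\in L^2(\mathbb R)$, then $R\le C\varepsilon^{1/(3N)}\delta$.*

*ii) In the wavelet case, (21) holds for $f\in H^{3/2}(\mathbb R)\setminus\{0\}$ if $\alpha>e$ and*
$$\frac{a^3}{e\kappa r^2\log\alpha}\ge\bigg(\frac{\|f\|_{H^{3/2}}^2}{\varepsilon\|f\|_2^2}\bigg)^{1/N}.$$

*Proof.* By (2), the inner sum in (21) equals $W_n(f)-W_{n+1}(f)$. Thus (21) is equivalent to $W_{N+1}(f)\le\varepsilon\|f\|_2^2$. The two sufficient conditions follow from (7) and (9).

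For the converse in i), Proposition 1 gives $\frac14(ca^{-3})^N\le\varepsilon$. Hence $R/\delta\le2/a\le C\varepsilon^{1/(3N)}$. $\square$

For a fixed input, the decay factor in (1) leads to WH bandwidths of order at most $\varepsilon^{1/N}$, and the quadratic factor leads to order $\varepsilon^{1/(2N)}$. By Theorem 4, order $\varepsilon^{1/(3N)}$ suffices for all inputs simultaneously. The number of filters needed to cover a fixed frequency band therefore drops to order $\varepsilon^{-1/(3N)}$, and no guarantee that is valid for all prototype functions and all inputs can lower this order.
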